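# A SHORT PROOF OF THE TIME BOUND FOR THE CONVEX COST INTEGER DUAL NETWORK FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex cost integer dual network flow problem asks for the minimum of a separable convex function of bounded integer variables, subject to $m$ constraints $\mu_i-\mu_j\le w_{ij}$ on $n$ node variables $\mu_i$. Let $U$ be the largest range of a variable. Ahuja, Hochbaum and Orlin proved that the problem is solvable in $O(nm\log(n^2/m)\log(nU))$ time when function evaluations and arithmetic operations take unit time. We give a simpler proof of this bound in the same model. We keep a circulation and one interval per node, and halve the intervals in turn. Each halving takes one graph search and one blocking flow computation in an acyclic network. The number of halvings is fixed in advance, so the analysis consists of checking two invariants. The only result we import is the $O(m\log(n^2/m))$ bound of Goldberg and Tarjan for finding a blocking flow, a problem in which there are no costs.

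## 1. INTRODUCTION

Let $P=\{1,\dots,n\}$, and let $Q\subseteq P\times P$ be a set of $m\ge1$ pairs. The *convex cost integer dual network flow problem* is:

$$\text{Minimize }\sum_{(i,j)\in Q}F_{ij}(w_{ij})+\sum_{i\in P}B_i(\mu_i)\tag{1a}$$

subject to

$$\mu_i-\mu_j\le w_{ij}\quad\text{and}\quad l_{ij}\le w_{ij}\le u_{ij}\qquad\text{for all }(i,j)\in Q,\tag{1b}$$

$$l_i\le\mu_i\le u_i\qquad\text{for all }i\in P,\tag{1c}$$

$$w\text{ and }\mu\text{ integer.}\tag{1d}$$

Each pair of bounds defines a nonempty range with finite integer ends, on which the corresponding function $F_{ij}$ or $B_i$ is real-valued and convex. Let $U$ be the maximum of 1 and all the widths $u_{ij}-l_{ij}$ and $u_i-l_i$. In time bounds, logarithms are taken to be at least 1.

**Assumption 1.** *Evaluating a cost function at an integer takes $O(1)$ time, as do arithmetic, comparison and rounding.* This is the model of Ahuja, Hochbaum and Orlin [2003]. Function values may be irrational.

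**Assumption 2.** *Every index in $P$ occurs in a pair of $Q$, so that $n\le2m$.* This loses no generality, because any other $\mu_i$ can be optimized separately by binary search in $O(\log U)$ time.

Ahuja, Hochbaum and Orlin [2003, Theorem 3] showed that (1) can be solved in $O(nm\log(n^2/m)\log(nU))$ time in this model. We prove that bound with a different algorithm, in three steps:

(1) Problem (1) reduces to minimizing a sum of convex functions of the differences $\mu_i-\mu_j$. This routine step follows their paper and is given in Section 2.

(2) We replace each unknown $\mu_i$ by an interval, and say what it means for a circulation to fit the intervals. If one does, and the total length of the intervals is less than 1, then rounding gives an optimal solution. This is proved in Section 3.

(3) We can halve the interval of a node $v$ so that all the cycles that then need to be canceled pass through $v$. One blocking flow cancels them. This is proved in Section 4.

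We now compare this with earlier work. The original proof passes by Lagrangian relaxation to a convex cost flow problem, determines the cost functions of that problem, and adapts the push-relabel method of Goldberg and Tarjan [1990]. It uses a four-case analysis of a push, an imported bound on the growth of potentials, and two potential function arguments. It then argues that the dynamic tree implementation for linear costs carries over, and finishes with a shortest path computation. Lemmas 2–4 below replace all of this. Our flow never has an excess, and there are no pushes or relabels to count. In both proofs, the factor $\log(n^2/m)$ comes from the data structures of Goldberg and Tarjan. Here they are confined to an unmodified blocking flow subroutine, and we assume no theorem about minimum cost flows.

The two closest methods are the following. Karzanov and McCormick [1997] extended the cancel-and-tighten method of Goldberg and Tarjan [1989] to convex costs. We take from it the idea of keeping a circulation and canceling admissible cycles. Its cancel step deals with an arbitrary directed graph, and the resulting bound is the weaker $O(nm\log n\log(nU))$. For linear costs, Goldberg and Tarjan [1990] gave a method with $O(n)$ acyclic blocking flows per scaling phase. That method creates excesses, and it needs the bound on the growth of potentials to show that they disappear in time.

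Cost scaling goes back to Röck [1980] and Bland and Jensen [1992], who use $O(n)$ maximum flows per phase. Shifting all the nodes reachable along admissible arcs is the cut-relabel operation of Goldberg [1995], which Goldberg, Hed, Kaplan and Tarjan [2017] combine with cycle canceling for unit capacities. Rounding at a common threshold is a standard device for difference constraints. The ingredient that we believe to be new is to give each node its own tolerance, namely the length of its interval, and to halve one tolerance per blocking flow.

Among other approaches, Kolmogorov and Shioura [2009] give a descent method that uses $O(U)$ minimum cuts. Chen et al. [2022] and Wice [2026] give much faster algorithms for minimum cost flows. Their running times depend on the size or precision of the capacities, which correspond here to the slopes of the cost functions. The bound we prove has no such dependence.

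## 2. Transformation to an Unconstrained Problem

By binary search, find integer minimizers $\alpha_{ij}$ of $F_{ij}$ and $\alpha_i$ of $B_i$ on their ranges. Let $L$ be the sum of all these minimum values. Choose $M$ so that $L+M-1$ is the sum of the maximum values, each of which is attained at an end of its range. This takes $O(m\log U)$ time. For integer $t$, define

$$f_{ij}(t)=\begin{cases}F_{ij}(\max\{t,\alpha_{ij}\})&\text{if }t\le u_{ij},\\ F_{ij}(u_{ij})+M(t-u_{ij})&\text{if }t>u_{ij},\end{cases}\qquad\quad f_{i0}(t)=B_i(t')+M|t-t'|,$$

where $t'$ is the point of $[l_i,u_i]$ nearest to $t$. These functions are convex on the integers, because consecutive values of any $F_{ij}$ or $B_i$ differ by less than $M$, and the values of $F_{ij}$ do not decrease to the right of $\alpha_{ij}$.

Put $N=P\cup\{0\}$ and $E=Q\cup\{(i,0):i\in P\}$. The transformed problem is:

$$\text{Minimize }\ \Phi(\mu)=\sum_{(i,j)\in E}f_{ij}(\mu_i-\mu_j)\quad\text{over }\mu\in\mathbb Z^N.\tag{2}$$

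Since $\Phi$ depends only on differences, any solution can be translated so that $\mu_0=0$.

**Lemma 1.** *Let $\mu$ solve (2) with $\mu_0=0$, and let $w_{ij}=\max\{\mu_i-\mu_j,\alpha_{ij}\}$. If (1) is feasible, then $(w,\mu)$ is an optimal solution of (1).*

**Proof.** An integer vector $\mu$ with $\mu_0=0$ extends to a feasible solution of (1) exactly when it satisfies (1c) and $\mu_i-\mu_j\le u_{ij}$ for all $(i,j)\in Q$. In that case the stated formula for $w$ gives a cheapest extension, and its cost is $\Phi(\mu)<L+M$. Otherwise some term of $\Phi$ includes a penalty of at least $M$, so $\Phi(\mu)\ge L+M$. ♦

We next define a network $G=(N,A)$. For each $(i,j)\in E$ with $i\ne j$, it has an arc $a=(i,j)$ and a *reverse* arc $\bar a=(j,i)$, with

$$f_a(t)=f_{ij}(t),\qquad f_{\bar a}(t)=f_{ij}(-t).$$

The reverse of $\bar a$ is $a$. Parallel arcs are kept distinct. A pair $(i,i)$ adds only a constant to $\Phi$ and needs no arc.

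If $l_i-u_j>u_{ij}$ for some $(i,j)\in Q$, then (1) is infeasible and we stop. Otherwise the lower bounds, together with $l_0=0$, give us a starting point.

**Property 1.** *For every arc $a=(i,j)$, the number $l_i-l_j$ is within $2U$ of a minimizer of $f_a$.*

Indeed, for $(i,j)\in Q$ we have $l_i-l_j\le u_{ij}+U\le\alpha_{ij}+2U$, and every integer at most $\alpha_{ij}$ minimizes $f_{ij}$. For an arc $(i,0)$ we have $|l_i-\alpha_i|\le U$. The reverse arcs follow by changing signs.

## 3. Properties of the Slopes

For an arc $a$ and a real number $t$, define the *slope*

$$s_a(t)=f_a(\lceil t\rceil)-f_a(\lceil t\rceil-1).$$

It can be evaluated in $O(1)$ time, and by convexity it is nondecreasing in $t$.

**Property 2.**

(a) *For every integer $k$, $\ s_{\bar a}(-k)=-s_a(k+1)$.*

(b) *If $t+t'\le0$, then $s_a(t)+s_{\bar a}(t')\le0$.*

Both sides of (a) equal $f_a(k)-f_a(k+1)$. For (b), let $k=-\lceil t'\rceil$. Then $t\le-t'<k+1$, and so $s_a(t)\le s_a(k+1)=-s_{\bar a}(t')$.

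A *circulation* is a vector $x\in\mathbb R^A$ such that $x_{\bar a}=-x_a$ for all $a$, and the values on the arcs leaving any node sum to zero. For a circulation $x$ and any vector $\mu$, collecting the coefficient of each $\mu_i$ gives

$$\sum_{a=(i,j)\in A}x_a(\mu_i-\mu_j)=0.\tag{3}$$

Suppose that each node $i$ has a real interval $[p_i,q_i]$. For an arc $a=(i,j)$, write

$$d_a=p_i-q_j,$$

the least difference between a point in the interval of $i$ and a point in the interval of $j$. We say that $x$ *fits* the intervals if

$$x_a\ge s_a(d_a)\qquad\text{for all }a\in A.\tag{4}$$

**Lemma 2.** *If a circulation fits intervals of total length less than 1, then a solution of (2) can be found from the intervals in $O(n\log n)$ time.*

**Proof.** Taken modulo 1, the intervals do not cover the circle $\mathbb R/\mathbb Z$. By sorting their endpoints modulo 1, we find a number $\theta$ such that no interval meets $\theta+\mathbb Z$. Let $\mu_i=\lfloor p_i-\theta\rfloor$, so that

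$$\theta+\mu_i<p_i\le q_i<\theta+\mu_i+1.$$

Consider an arc $a=(i,j)$ and put $k=\mu_i-\mu_j$. Then $d_a>k-1$, so (4) gives $x_a\ge s_a(k)$. Likewise $x_{\bar a}\ge s_{\bar a}(-k)$. By Property 2(a), these inequalities say that

$$s_a(k)\le x_a\le s_a(k+1).\tag{5}$$

Hence $t=\mu_i-\mu_j$ minimizes the convex function $f_a(t)-x_at$ over the integers. Summing over all arcs and using (3), we see that $\mu$ minimizes $\sum_{a=(i,j)\in A}f_a(\mu_i-\mu_j)$. This sum differs from $2\Phi(\mu)$ by a constant. ♦

## 4. Interval-Halving Algorithm

In a capacitated network with a source and a sink, a *flow* assigns to each arc a value between zero and its capacity, with inflow equal to outflow at all other nodes. The flow is *blocking* if every directed path from the source to the sink contains a saturated arc. We use the following subroutine.

**Theorem 1** (Goldberg and Tarjan [1990]). *In an acyclic network with $n'$ nodes, $m'\ge1$ arcs and positive real capacities, a blocking flow can be found in $O(n'+m'\log(2+n'^2/m'))$ time.*

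Parallel arcs can be merged before the call, and their flow divided among them afterwards.

Our algorithm keeps a step size $\varepsilon$, a vector $x$, and intervals of length $\varepsilon$ or $2\varepsilon$. In terms of their current values, define

$$r_a=s_a(d_a+\varepsilon)-x_a.$$

We call the arc $a$ *admissible* if $r_a>0$. Thus an inadmissible arc satisfies (4), and it continues to do so if $d_a$ grows by $\varepsilon$. An *admissible cycle* is a simple directed cycle of admissible arcs. The invariants are:

**(I1)** $x$ is a circulation that fits the intervals.

**(I2)** There is no admissible cycle.

```
algorithm interval-halving;
begin
    ε := 2U and x := 0;
    [p_i, q_i] := [l_i, l_i + 2ε] for every i in N;
    while 2(n+1)ε ≥ 1 do
    begin
        for every v in N do begin halve(v); cancel(v) end;
        ε := ε/2;
    end;
    round the intervals as in Lemma 2;
end;

procedure halve(v);
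begin
    R := the nodes reachable from v along admissible arcs, including v;
    p_i := p_i + ε for every i in R;
    q_i := q_i + ε for every i in R other than v;
end;

procedure cancel(v);
begin
    let H consist of the admissible arcs a, with capacities r_a;
    in H, split v into a source, which takes the arcs leaving v,
        and a sink, which takes the arcs entering v;
    find a blocking flow y in H;
    for every arc a of H do x_a := x_a + y_a and x_ā := x_ā − y_a;
end;
```

We call an iteration of the while loop a *phase*. Each phase starts with all intervals of length $2\varepsilon$. The procedure *halve*$(v)$ shortens the interval of $v$ to length $\varepsilon$ and changes no other length. So all lengths are $\varepsilon$ when the for loop ends, and they are $2\varepsilon$ again once $\varepsilon$ is halved.

**Lemma 3.** *Suppose that (I1) and (I2) hold before halve$(v)$. Then afterwards (I1) holds and every admissible cycle passes through $v$.*

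**Proof.** Let $R'=R\setminus\{v\}$. For an arc $a=(i,j)$, the number $d_a$ rises by $\varepsilon$ if $i\in R$ and $j\notin R'$. It falls by $\varepsilon$ if $i\notin R$ and $j\in R'$. Otherwise it is unchanged.

Before the call, an admissible arc with its tail in $R$ has its head in $R$, and by (I2) that head is not $v$. Hence $d_a$ rises only on inadmissible arcs, and (4) is preserved.

Now take a directed cycle that avoids $v$. If it lies inside $R'$ or outside $R$, then none of its values $r_a$ has changed, and by (I2) it is not admissible. Otherwise it has an arc $a$ entering $R'$ from outside $R$. On this arc the new value of $d_a+\varepsilon$ is the old value of $d_a$. By (4), the new value of $r_a$ is at most zero. ♦

**Lemma 4.** *Suppose that (I1) holds and every admissible cycle passes through $v$. Then the network $H$ is acyclic, and (I1) and (I2) hold after cancel$(v)$.*

**Proof.** Splitting $v$ breaks every admissible cycle, so $H$ is acyclic. When the source and sink are identified again, $y$ is balanced at every node. Hence $x$ remains a circulation.

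All intervals have length at least $\varepsilon$. So for every arc $a=(i,j)$,

$$(d_a+\varepsilon)+(d_{\bar a}+\varepsilon)=2\varepsilon-(q_i-p_i)-(q_j-p_j)\le0.$$

Since $x_a+x_{\bar a}=0$, Property 2(b) shows that, both before and after the update,

$$r_a+r_{\bar a}\le0.\tag{6}$$

Let $a$ be an arc of $H$. By (6), $\bar a$ is not in $H$. The update adds $y_a\ge0$ to $x_a$, so $a$ still satisfies (4). It leaves $r_a\ge0$, because $y$ respects the capacities. By (6) again, $\bar a$ remains inadmissible, and so it too satisfies (4). No other arcs are affected. This proves (I1), and it shows that the admissible arcs are now exactly the unsaturated arcs of $H$.

An admissible cycle would therefore pass through $v$ and give an unsaturated path from the source to the sink of $H$. There is no such path, because $y$ is blocking. This proves (I2). ♦

The main theorem follows.

**Theorem 2.** *Under Assumption 1, an optimal solution of (1) can be found, or (1) shown to be infeasible, in $O(nm\log(n^2/m)\log(nU))$ time.*

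**Proof.** Apply the transformation of Section 2 and run the algorithm. Initially $d_a+\varepsilon=l_i-l_j-2U$ for each arc $a=(i,j)$. By Property 1, this number is no larger than some minimizer of $f_a$, so $s_a(d_a+\varepsilon)\le0=x_a$. Thus no arc is admissible, and (I1) and (I2) hold.

Lemmas 3 and 4 preserve the invariants through the for loop. Halving $\varepsilon$ does not affect (4) and cannot increase any $r_a$, so it preserves them too. At termination the intervals have total length $2(n+1)\varepsilon<1$, and Lemma 2 gives a solution of (2). Translate it so that $\mu_0=0$ and form $(w,\mu)$ as in Lemma 1. If this pair satisfies the constraints of (1), it is optimal. If it does not, then (1) is infeasible.

There are $3+\lfloor\log_2((n+1)U)\rfloor$ phases, each of which processes $n+1$ nodes. Processing a node takes $O(m)$ operations and one blocking flow in an acyclic network with $n+2$ nodes and at most $2(m+n)\le6m$ arcs. By Theorem 1, this costs $O(m\log(n^2/m))$ time. The transformation and the rounding add $O(m\log U+n\log n)$ time. ♦

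## 5. Applications of the Algorithm

Ahuja, Hochbaum and Orlin [2003] describe uses of problem (1) in scheduling, inverse optimization and regression. We note two consequences of the present proof.

**Application 1. Dense Networks**

Any blocking flow algorithm may be used in *cancel*. With the $O(n^2)$ algorithm of Karzanov [1974], problem (1) is solved in $O(n^3\log(nU))$ time under Assumption 1, without dynamic trees. This matches Theorem 2 when $m=\Theta(n^2)$.

**Application 2. Minimum Cost Circulations**

Consider a connected network $(N,E)$ with $n+1$ nodes, $m$ arcs, and no loops or parallel arcs. Each arc has a real capacity $b_{ij}\ge0$ and an integer cost $c_{ij}$ of magnitude at most $C\ge1$. Take $f_{ij}(t)=b_{ij}\max\{0,t-c_{ij}\}$. Property 1 holds with $l=0$ and $U=C$, and the algorithm needs only this property and convexity.

Condition (4) implies $0\le x_{ij}\le b_{ij}$ throughout. At termination, (5) gives $x_{ij}=0$ when $c_{ij}>\mu_i-\mu_j$ and $x_{ij}=b_{ij}$ when $c_{ij}<\mu_i-\mu_j$. By complementary slackness, $x$ is a minimum cost circulation. So the $O(nm\log(n^2/m)\log(nC))$ bound of Goldberg and Tarjan [1990] for linear costs, on whose analysis the original proof builds, also follows from our argument.

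## REFERENCES

Ahuja, R.K., D.S. Hochbaum, and J.B. Orlin. 2003. Solving the convex cost integer dual network flow problem. *Management Science* **49**, 950-964.

Bland, R.G., and D.L. Jensen. 1992. On the computational behavior of a polynomial-time network flow algorithm. *Mathematical Programming* **54**, 1-39.

Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671.

Goldberg, A.V. 1995. Scaling algorithms for the shortest paths problem. *SIAM Journal on Computing* **24**, 494-504.

Goldberg, A.V., S. Hed, H. Kaplan, and R.E. Tarjan. 2017. Minimum-cost flows in unit-capacity networks. *Theory of Computing Systems* **61**, 987-1010.

Goldberg, A.V., and R.E. Tarjan. 1989. Finding minimum-cost circulations by canceling negative cycles. *Journal of the ACM* **36**, 873-886.

Goldberg, A.V., and R.E. Tarjan. 1990. Finding minimum-cost circulations by successive approximation. *Mathematics of Operations Research* **15**, 430-466.

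Karzanov, A.V. 1974. Determining the maximal flow in a network by the method of preflows. *Soviet Mathematics Doklady* **15**, 434-437.

Karzanov, A.V., and S.T. McCormick. 1997. Polynomial methods for separable convex optimization in unimodular linear spaces with applications. *SIAM Journal on Computing* **26**, 1245-1275.

Kolmogorov, V., and A. Shioura. 2009. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization* **6**, 378-393.

Röck, H. 1980. Scaling techniques for minimal cost network flows. In *Discrete Structures and Algorithms*, edited by U. Pape, Carl Hanser, Munich, 181-191.

Wice, A. 2026. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.
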